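# Short Proofs and Corrected Bounds for Gradient Confusion at Gaussian Initializations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Sankararaman, De, Xu, Huang and Goldstein (2020), which bounds the gradient confusion of a randomly initialized network in terms of its width and depth. We show that both parts of that theorem are false as printed, so it has no proof at full strength. We give short proofs of two repaired versions. The first keeps the printed probability bounds and uses the smaller weight scale on which the original argument relies. The second keeps the standard initialization and corrects the bounds. Both require the activation to vanish at zero, and the first requires layers of comparable size. Neither proof takes second derivatives of the network.

## 1. Introduction

Stochastic gradient descent (SGD) makes steady progress when a step on one training sample does little harm to the others. Sankararaman et al. (2020) measure this harm by *gradient confusion*, the extent to which the inner product of two sample gradients can be negative. Their main result, Theorem 4.1, states that at Gaussian initializations large confusion has probability exponentially small in the square of the width.

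Their argument begins with a bound on the operator norms of the weights. It then differentiates the gradient inner product, controls the resulting second derivatives by induction, estimates an expectation, and applies concentration of measure. We know of no other proof.

The first step does not hold at the stated initialization. The weights are said to have *variance* of order 1/fan-in, whereas the norm estimate in their Appendix D.4 is the one for *standard deviation* of order 1/fan-in. In this paper, we work out what is true at each scale.

**Our contributions.** We do not prove Theorem 4.1 at its printed strength. We prove the following, with all proofs in the appendix.

- At the smaller scale, both printed bounds follow from the operator norm estimate alone, provided that $\sigma(0)=0$ and the layer sizes are comparable (section 3). Neither proviso can be dropped (appendix C).
- At the standard scale, both printed bounds fail at every depth. We replace them by bounds derived from chi-square moments (section 4).
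- We shorten the proof of the companion result for small weights, their Theorem 5.1, for smooth activations with $\sigma(0)=0$. Its depth dependence improves from $\beta^6$ to $\beta^4$ (section 5).

## 2. Gradient confusion

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|W\|$ for the operator norm. For a random variable, $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. *Random data* means i.i.d. uniform points on the unit sphere of $\mathbb R^d$, independent of the weights.

**Setting.** A network of depth $\beta\ge1$ has hidden widths $\ell_0,\dots,\ell_{\beta-1}$, the largest of which is $\ell$. Put $\ell_{-1}=d$ and $\ell_\beta=1$. Given $W_p\in\mathbb R^{\ell_p\times\ell_{p-1}}$ for $0\le p\le\beta$, let

$$h_{-1}=x,\qquad z_p=W_ph_{p-1},\qquad h_p=\sigma(z_p),\qquad g(x)=h_\beta .$$

There are $N\ge2$ samples with $|x_i|\le1$ and labels $\mathcal C(x_i)\in[-1,1]$. The loss $f_i$ is either the square loss $\frac12(\mathcal C(x_i)-g(x_i))^2$ or the logistic loss $\log(1+e^{-\mathcal C(x_i)g(x_i)})$. The *gradient confusion bound* is

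$$\langle\nabla_W f_i,\nabla_W f_j\rangle\ge-\eta\qquad\text{for all }i\ne j.\tag{1}$$

We use two properties of the activation.

- **(Q1)** $\sigma(0)=0$ and $\sigma$ is 1-Lipschitz. At a kink, $\sigma'$ takes a fixed value in $[-1,1]$, which is $0$ for ReLU.
- **(Q2)** $\sigma$ is differentiable and $\sigma'$ is 1-Lipschitz.

The identity and tanh satisfy both, and ReLU satisfies (Q1).

**Preliminaries.** Let $D_p=\operatorname{diag}\sigma'(z_p)$ and $b_p^\top=D_\beta W_\beta D_{\beta-1}\cdots W_{p+1}D_p$. The chain rule gives $\nabla_{W_p}g=b_ph_{p-1}^\top$. Hence, with $\zeta_i=\partial f_i/\partial g$,

$$\langle\nabla f_i,\nabla f_j\rangle=\zeta_i\zeta_jK(x_i,x_j),\qquad K(x,y)=\sum_{p=0}^\beta\langle b_p(x),b_p(y)\rangle\,\langle h_{p-1}(x),h_{p-1}(y)\rangle .\tag{2}$$

For the logistic loss $|\zeta_i|\le1$. For the square loss $|\zeta_i|\le2$ whenever $|g(x_i)|\le1$.

**Two scales.** The weights are independent centered Gaussians, and $\kappa>0$ is a constant.

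- **Strategy V.** Entries of $W_0$ have variance $1/d$. For $p\ge1$, entries of $W_p$ have variance $1/(\kappa\ell_{p-1})$.
- **Strategy S.** The same numbers are the standard deviations.

**The printed bounds.** Let $\zeta_0=2\sqrt\beta$. Theorem 4.1 of Sankararaman et al. asserts the following under strategy V, for fixed constants $c_1,c_2>0$. For fixed data and $\eta>4$, (1) holds with probability at least

$$1-\beta e^{-c_1\kappa^2\ell^2}-N^2\exp\Big(-\frac{c_2\ell^2\beta(\eta-4)^2}{64\zeta_0^4(\beta+2)^4}\Big).\tag{3}$$

For random data and $\eta>0$, it holds with probability at least

$$1-\beta e^{-c_1\kappa^2\ell^2}-N^2\exp\Big(-\frac{c_2(\ell d+\ell^2\beta)\eta^2}{16\zeta_0^4(\beta+2)^4}\Big).\tag{4}$$

## 3. The printed bounds hold at the smaller scale

We begin with strategy S, under which a weight matrix has large norm with probability exponentially small in $\ell^2$.

**Theorem 1.** *Use strategy S, and let $\sigma$ satisfy (Q1) on $[-1,1]$. Suppose that $d$ and all hidden widths lie in $[\ell/A,A\ell]$ for some $A\ge1$. There are $c_1,c_2>0$, depending only on $\kappa$ and $A$, for which the following hold.*

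1. *With probability at least $1-\beta e^{-c_1\kappa^2\ell^2}$, (1) holds with $\eta=2$ for all datasets at once. In particular, the bound (3) is valid.*
2. *For every $\eta>0$, (1) holds with probability at least (4), for fixed as well as random data.*

The proof rests on one observation: the gradient for a layer is bounded by the product of the operator norms of the other layers. It needs no smoothness of the activation or of the labels. It also shows that confusion is low at this scale because the gradients themselves are small. Theorem 1 therefore says little about ease of training.

## 4. Effect of width and depth at standard initializations

We now turn to strategy V. For fixed $N,\beta,\kappa,\eta$, both (3) and (4) promise a failure probability of $O(e^{-c\ell^2})$. Linear networks, which the original theorem expressly includes, contradict this.

**Proposition 2.** *Fix any $\beta\ge1$ and $\kappa>0$. Use strategy V with equal hidden widths, the identity activation, the logistic loss, $\mathcal C\equiv1$ and $N=2$. Let the data be either random or a pair of antipodal unit vectors. For all large $\ell$:*

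1. *If $d$ is fixed, then $\langle\nabla f_1,\nabla f_2\rangle\le-a\ell$ with probability at least $a$, where $a>0$ does not depend on $\ell$.*
2. *If $d=\ell$ and $\eta>0$ is fixed, then (1) fails with probability at least $e^{-C\ell}$, where $C$ does not depend on $\ell$.*

A correct statement must therefore let the threshold grow with $\ell/d$, and its exponent can be at most linear in $\ell$ when $d=\ell$.

**Main result.** The architecture enters through

$$\Lambda=1+\frac1d\sum_{p=0}^{\beta-1}\ell_p,\qquad \tau=\sum_{p=0}^{\beta-1}\frac1{\ell_p},\qquad \Gamma=\frac{\beta\Lambda}{\sqrt d}+(\Lambda-1)\sqrt{\beta\tau}.$$

Set $\delta=0$ if the loss is logistic or $|\sigma|\le1$. Otherwise set $\delta=e^{1-\min(d/8,\,1/\tau)}$.

**Theorem 3.** *Use strategy V with $\kappa\ge1$, and let $\sigma$ satisfy (Q1) on $\mathbb R$. The widths and labels are arbitrary.*

1. *For fixed data and $\eta>4\Lambda$, (1) holds with probability at least*
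$$1-N\delta-N\exp\Big(-\frac1{4\tau}\log^2\frac{\eta}{4\Lambda}\Big).$$
2. *If (Q2) also holds on $\mathbb R$, then for random data and every $\eta>0$, (1) holds with probability at least*
$$1-N\delta-N^2\exp\Big(-\min\Big\{\frac1\tau,\frac{c\eta^2}{\Gamma^2}\Big\}\Big),$$
*where $c>0$ is absolute.*

*For ReLU with $\kappa\ge\frac12$, part 1 holds with $\Lambda,\ \tau,\ d/8$ replaced by $2\Lambda,\ 5\tau/2,\ d/16$.*

With equal widths, $\Lambda=1+\beta\ell/d$ and $1/\tau=\ell/\beta$. Width thus sharpens the tail, but also raises the threshold. Depth worsens both.

In this case we also have $\Gamma\le2\beta^{3/2}\Lambda/\sqrt d$. If $\ell\le d$, then $\Lambda\le2\beta$, and so

$$\frac{\eta^2}{\Gamma^2}\ge\frac{(d+\ell\beta)\eta^2}{32\beta^6}.$$

Up to a constant, this is the last exponent of (4) divided by $\ell$. For $d=\ell$ and fixed $\beta,\eta$, both parts of Theorem 3 give failure probability $e^{-\Omega(\ell)}$. Proposition 2 shows that this order is optimal.

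## 5. A sharper depth bound for small weights

Sankararaman et al. also treat fixed weights of norm at most one, where only the data are random.

**Theorem 4.** *Let $\|W_p\|\le1$ for all $p$. Let $\sigma$ satisfy (Q1) and (Q2) on $[-1,1]$, and let $\mathcal C$ be 1-Lipschitz on the unit ball. For random data and $\eta>0$, (1) holds with probability at least*
$$1-N^2\exp\Big(-\frac{cd\eta^2}{(\beta+1)^4}\Big),$$
*where $c>0$ is absolute.*

Their Theorem 5.1 has $256\beta^2(\beta+2)^4$ in the denominator. We follow their plan of combining a Lipschitz estimate with a nonnegative mean, but a product rule replaces the induction. Their theorem is also asserted for sigmoid and ReLU. Appendix C shows that it fails for both.

## 6. Related work

**Connections to products of random matrices.** Hanin (2018) and Hanin and Rolnick (2018) identified $\tau$ as the parameter that governs fluctuations in random networks. The result closest to part 1 of Theorem 3 is that of Hanin and Nica (2018). They prove approximate log-normality of Jacobian-vector norms for linear and ReLU networks. The chi-square product representation, the sign symmetry for ReLU and the constant 5 all appear there. We need only upper bounds, which hold for every moment.

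**Connections to forward-mode differentiation.** The backward vector $b_p$ depends on all the weights, which obstructs a layerwise argument. We pair it with a Gaussian vector and propagate forward instead. Marion et al. (2022) use this device for residual networks. Dick et al. (2026) also propagate tangent vectors to avoid exponential dependence on depth in tanh networks.

**Other work on tangent kernels.** The function $K$ is the neural tangent kernel of Jacot et al. (2018), in the standard parameterization. Fan and Wang (2020) show that approximate orthogonality of inputs passes through random layers. Part 2 of Theorem 3 uses the same principle, with explicit dependence on depth.

## 7. Discussion

The printed bounds describe an initialization with vanishing gradients, where they have a very short proof. At standard initializations, our bounds place the scale of gradient confusion at $1+\beta\ell/d$ and its concentration at $\ell/\beta$. Proposition 2 does not conflict with the experiments of Sankararaman et al., which measure cosine similarities during and after training. We have not proved an analogue of part 2 of Theorem 3 for ReLU.

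# Appendix

Appendix A proves the four results. Appendix B states the standard facts used in the proofs. Appendix C shows that the added assumptions in Theorems 1 and 4 are needed.

## A. Missing proofs

### A.1 Proof of Theorem 1

**Small gradients.** Let $E$ be the event that $\|W_p\|\le\frac12$ for all $p$, and let $r=\max(\|W_0\|,\|W_\beta\|)$. On $E$, every $|z_p|\le1$, so $|\zeta_i|\le2$ and

$$|\nabla_{W_p}g|=|b_p||h_{p-1}|\le\prod_{q\ne p}\|W_q\|\le2^{1-\beta}r .$$

Hence on $E$, for any data,

$$|\langle\nabla f_i,\nabla f_j\rangle|\le4(\beta+1)4^{1-\beta}r^2\le8r^2\le2.\tag{5}$$

**Part 1.** Each $W_p$ has dimensions at most $A\ell$ and entries of standard deviation at most $A\max(1,1/\kappa)/\ell$. Lemma B.1 gives $a,L>0$, depending only on $\kappa$ and $A$, such that

$$\Pr[\|W_p\|>t]\le e^{-a\ell^2t^2}\qquad\text{whenever }\ell t^2\ge L.\tag{6}$$

The complement of $E$ is the union of $\beta$ events: $\{r>\frac12\}$, and $\{\|W_p\|>\frac12\}$ for $0<p<\beta$. Each has probability at most $e^{-c_1\kappa^2\ell^2}$ if $c_1$ is small enough. For large $\ell$ this follows from (6). The remaining $\ell$ allow only finitely many matrix shapes, and for each of them the probability is less than one. Together with (5), this proves part 1.

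**Part 2.** By part 1 we may assume $\eta<2$. The last exponent in (4) has magnitude at most $c_2A\ell^2\eta^2$. Take $c_2=\min\{1/(64AL^2),\,a/(16A)\}$. If $\ell\eta<8L$, that magnitude is at most one, so (4) is negative. Otherwise (6) gives

$$\Pr[8r^2>\eta]\le2e^{-a\ell^2\eta/8}\le N^2e^{-c_2A\ell^2\eta^2},$$

and (5) finishes the proof. ∎

### A.2 Proof of Proposition 2

Condition on unit inputs $x,y$ with $\rho=\langle x,y\rangle\le-\frac12$, and on $R=\|W_\beta\|$. The direction of $W_\beta$ remains uniform. Since $\sigma$ is the identity, $b_p$ does not depend on the input.

Let $Z$ be a standard Gaussian matrix with $\ell$ rows, and let $v,v'$ be fixed. Then $\langle Zv,Zv'\rangle/\ell$ has mean $\langle v,v'\rangle$ and variance at most $2|v|^2|v'|^2/\ell$. Apply Chebyshev's inequality layer by layer to norms and inner products, forward for $h_p$ and backward for $b_p$. As $\ell\to\infty$,

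$$\tfrac d\ell\langle h_p(x),h_p(y)\rangle-\kappa^{-p}\rho\to0\quad(0\le p<\beta),\qquad |b_0|^2/R^2\to\kappa^{1-\beta}$$

in probability, uniformly in $d,x,y,R$. So with probability $1-o(1)$ every term of (2) is nonpositive, and the first and last terms give $K(x,y)\le-\frac14\kappa^{1-\beta}(R^2+\ell/d)$.

Both outputs have second moment $R^2\kappa^{1-\beta}/d$. With probability at least $\frac12$, both are therefore at most $T=2R\sqrt{\kappa^{1-\beta}/d}$ in absolute value. Here $\zeta_i=-1/(1+e^{g(x_i)})$. For large $\ell$, we conclude that with conditional probability at least $\frac13$,

$$\langle\nabla f_1,\nabla f_2\rangle\le-\frac{\kappa^{1-\beta}(R^2+\ell/d)}{4(1+e^T)^2}.\tag{7}$$

For part 1, $R^2\to1/\kappa$ in probability, and $\Pr[\rho\le-\frac12]$ is a positive constant. The claim follows from (7).

For part 2, fix $M>36\eta\kappa^{\beta-1}$. On $\{M\le R^2\le2M\}$ we have $T\to0$, so the right side of (7) is eventually below $-\eta$. This event is independent of $\{\rho\le-\frac12\}$, and each has probability at least $e^{-O(\ell)}$. Indeed, $\kappa\ell R^2\sim\chi^2_\ell$, and for random data $\rho$ has density proportional to $(1-t^2)^{(d-3)/2}$. ∎

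**Remark.** A bounded activation does not rescue (3). Take tanh, the square loss, $\mathcal C\equiv1$ and antipodal inputs. Since $g$ is odd in $x$,

$$\langle\nabla f_1,\nabla f_2\rangle=-(1-g^2)|\nabla g|^2\le-(1-g^2)^3|h_{\beta-1}|^2 .$$

For fixed $d$, the law of large numbers gives $|h_{\beta-1}|^2/\ell$ a positive limit, while $\mathbb Ez_\beta^2\le1/\kappa$. So the inner product tends to $-\infty$ in probability.

### A.3 Proof of Theorem 3

**Moments.** For an integer $k\ge1$, put

$$m_q=\mathbb E(\chi^2_{\ell_q}/\ell_q)^k=\prod_{j=0}^{k-1}(1+2j/\ell_q)\le e^{k(k-1)/\ell_q}.$$

For a fixed $v$, the entries of $W_qv$ are independent Gaussians of variance at most $|v|^2/\ell_{q-1}$. Thus

$$\mathbb E\big(|W_qv|^2/\ell_q\big)^k\le m_q\big(|v|^2/\ell_{q-1}\big)^k.\tag{8}$$

Since $|h_q|\le|W_qh_{q-1}|$, iterating (8) gives

$$\mathbb E\big(|h_p|^2/\ell_p\big)^k\le d^{-k}m_0\cdots m_p .\tag{9}$$

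To bound $b_p$, take an independent standard Gaussian $u\in\mathbb R^{\ell_p}$. Set $v_p=D_pu$ and $v_q=D_qW_qv_{q-1}$ for $q>p$, so that $v_\beta=\langle b_p,u\rangle$. The vector $v_{q-1}$ is independent of $W_q$. Also $|v_p|\le|u|$ and $|v_q|\le|W_qv_{q-1}|$.

Write $\mathbb E_p$ for expectation given $W_0,\dots,W_p$. As $\ell_\beta=1$, averaging over $u$ and then applying (8) gives

$$m_\beta\,\mathbb E_p|b_p|^{2k}=\mathbb E_p\,v_\beta^{2k}\le m_p\cdots m_\beta.\tag{10}$$

Cancel $m_\beta$ and combine with (9):

$$\mathbb E\big(|b_p|^2|h_{p-1}|^2\big)^k\le(\ell_{p-1}/d)^k\,m_0\cdots m_{\beta-1}\le(\ell_{p-1}/d)^ke^{k(k-1)\tau}.$$

Minkowski's inequality in (2) now yields $\|K(x,x)\|_k\le\Lambda e^{(k-1)\tau}$.

**The loss factor.** We claim that $\Pr[|\zeta_i|>2]\le\delta$. Only the case $0<\delta<1$ needs proof. Take $k=\lfloor\min(d/8,1/\tau)\rfloor\ge1$. By (9) and $m_\beta=(2k-1)!!\le k^k$,

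$$\Pr[|g|>1]\le(ke^{k\tau}/d)^k\le(e/8)^k\le e^{-k}\le\delta .$$

It remains to bound the probability that some $|K(x_i,x_j)|$ exceeds $\eta/4$.

**Part 1.** By Cauchy–Schwarz, it suffices to control the $N$ values $K(x_i,x_i)$. Put $t=\log(\eta/(4\Lambda))$, $s=t/(2\tau)$ and $k=\lceil s\rceil$. Markov's inequality gives

$$\log\Pr[K(x,x)>\eta/4]\le\tau k(k-1)-kt=\tau\big[(k-s)(k-1-s)-s^2-s\big]\le-\frac{t^2}{4\tau}.$$

A union bound proves part 1.

**Part 2.** Fix unit vectors $x,y$ with $\rho=\langle x,y\rangle$, and an integer $1\le k\le2/\tau$. Then $k\le2\ell_p$ for each hidden layer. Below, $C$ denotes absolute constants. Define

$$s_p=\langle h_p(x),h_p(y)\rangle/\ell_p,\qquad n_p=|h_p(x)||h_p(y)|/\ell_p .$$

By (9), (10) and Cauchy–Schwarz, $\|n_p\|_{4k}\le C/d$ for $p<\beta$, and $\|\langle b_p(x),b_p(y)\rangle\|_{2k}\le C$ for all $p$.

Let $0\le p<\beta$ and condition on $W_0,\dots,W_{p-1}$. Then $s_p$ is the average of $\ell_p$ independent copies of $\sigma(U)\sigma(V)$. Here $(U,V)$ is centered Gaussian, with $|\mathbb EUV|\le|s_{p-1}|$ and $\|U\|_2\|V\|_2\le n_{p-1}$.

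By (Q2), $|\sigma(t)-\sigma'(0)t|\le t^2/2$. Hence $|\mathbb E\sigma(U)|\le\mathbb EU^2/2$, and likewise for $V$. Lemma B.2 then gives

$$|\mathbb E\,\sigma(U)\sigma(V)|\le|s_{p-1}|+n_{p-1}^2/4 .$$

Moreover, $\|\sigma(U)\sigma(V)\|_j\le\|U\|_{2j}\|V\|_{2j}\le j\,n_{p-1}$ for all integers $j\ge1$. Apply Lemma B.3 and remove the conditioning:

$$\|s_p\|_{2k}\le\|s_{p-1}\|_{2k}+\frac Cd\Big(\frac1d+\sqrt{k/\ell_p}\Big).$$

Since $s_{-1}=\rho/d$ and $\sum_{p=0}^{\beta-1}\ell_p^{-1/2}\le\sqrt{\beta\tau}$, it follows that $d\|s_p\|_{2k}\le|\rho|+C(\beta/d+\sqrt{k\beta\tau})$. Hölder's inequality in (2) gives

$$\|K(x,y)\|_k\le C\sum_{p=-1}^{\beta-1}\ell_p\|s_p\|_{2k}\le C\Big[\Lambda|\rho|+(\Lambda-1)\big(\beta/d+\sqrt{k\beta\tau}\big)\Big].$$

For random data, $\mathbb E\rho^{2k}=\prod_{j=0}^{k-1}\frac{1+2j}{d+2j}\le(k/d)^k$. Averaging over $x,y$ therefore gives $\|K(x_i,x_j)\|_k\le C_0\sqrt k\,\Gamma$ for $i\ne j$, with $C_0$ absolute.

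Take $c=1/(32e^2C_0^2)$ and $\theta=\min\{1/\tau,c\eta^2/\Gamma^2\}$. If $\theta\le1$, the claimed probability is negative. Otherwise $k=\lceil\theta\rceil\le2\theta$ is admissible, and

$$\Pr[|K(x_i,x_j)|>\eta/4]\le(4C_0\sqrt k\,\Gamma/\eta)^k\le e^{-k}\le e^{-\theta}.$$

A union bound over pairs proves part 2.

**ReLU with $\kappa\ge\frac12$.** Let $w$ be a row of $W_q$ with $0<q<\beta$, and fix $h$ and $v\ne0$. At most one of $\pm\langle w,h\rangle$ is positive. By the symmetry $w\mapsto-w$, the variable $X=\ell_{q-1}\sigma'(\langle w,h\rangle)^2\langle w,v\rangle^2/|v|^2$ satisfies

$$\mathbb EX^j\le2^{j-1}(2j-1)!!=\prod_{i=1}^{j-1}(4i+2)\le\prod_{i=0}^{j-1}(1+5i)\qquad(j\ge1).$$

The right side is the $j$th moment of a gamma variable of shape $\frac15$ and scale $5$. Expanding the power, an average of $\ell_q$ independent copies of $X$ has $k$th moment at most that of the corresponding gamma average. This moment is

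$$\prod_{i=0}^{k-1}(1+5i/\ell_q)\le e^{5k(k-1)/(2\ell_q)}.$$

So (8) holds for $D_qW_qv$ with this number in place of $m_q$. Since $h_q=D_qW_qh_{q-1}$, this covers both (9) and (10). At the output layer, (8) acquires a factor of at most $2^k$. The proofs of the loss factor bound and of part 1 now apply with the stated replacements. ∎

### A.4 Proof of Theorem 4

**Bounded Lipschitz gradient.** On the unit ball, each $z_p$, $h_p$ and $D_p$ is bounded by one and 1-Lipschitz in $x$, using the operator norm for $D_p$. As a function of $(g,\mathcal C)\in[-1,1]^2$, the factor $\zeta$ has partial derivatives bounded by 1 and 2. So $\zeta$ is bounded by 2 and 3-Lipschitz in $x$.

By the product rule, each block $\zeta b_ph_{p-1}^\top$ is bounded by 2 and has Lipschitz constant at most $3+2(\beta+2)\le5(\beta+1)$. The full loss gradient $G(x)$ is therefore bounded by $2\sqrt{\beta+1}$ and is $5(\beta+1)^{3/2}$-Lipschitz.

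**Concentration.** With $\mu=\mathbb EG(x)$,

$$\langle G(x),G(y)\rangle=|\mu|^2+\langle G(x)-\mu,G(y)\rangle+\langle\mu,G(y)-\mu\rangle .$$

Given $y$, the second term is centered and $10(\beta+1)^2$-Lipschitz in $x$. The third term has the same properties in $y$. Apply Lemma B.4 to both at level $\eta/2$, and sum over pairs. The failure probability is at most $2N^2e^{-2u}$, where $u=cd\eta^2/(\beta+1)^4$ for an absolute $c>0$.

If $N^2e^{-u}\ge1$, there is nothing to prove. Otherwise $e^{-u}<\frac14$, and so $2N^2e^{-2u}\le N^2e^{-u}$. ∎

## B. Technical lemmas

The constants $c,C>0$ below are absolute.

**Lemma B.1** (Davidson and Szarek, 2001, Theorem II.13). *An $m\times n$ standard Gaussian matrix $Z$ satisfies $\Pr[\|Z\|>\sqrt m+\sqrt n+s]\le e^{-s^2/2}$ for $s\ge0$.*

**Lemma B.2** (Price, 1958, in integrated form). *Let $(U,V)$ be centered jointly Gaussian, and let $V'$ be a copy of $V$ independent of $(U,V)$. If $\sigma\in C^1$ and $|\sigma'|\le1$, then*
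$$\operatorname{Cov}(\sigma(U),\sigma(V))=\mathbb E[UV]\int_0^1\mathbb E\big[\sigma'(U)\,\sigma'(tV+\sqrt{1-t^2}\,V')\big]\,dt .$$
*In particular, this covariance is at most $|\mathbb EUV|$ in absolute value.*

**Lemma B.3** (Bernstein's inequality; Vershynin, 2018, Theorem 2.8.1, in moment form). *Let $X_1,\dots,X_m$ be i.i.d., with $\|X_1\|_j\le j\nu$ for all integers $j\ge1$. Then for $k\ge1$,*
$$\Big\|\frac1m\sum_iX_i-\mathbb EX_1\Big\|_k\le C\nu\big(\sqrt{k/m}+k/m\big).$$

**Lemma B.4** (Vershynin, 2018, Theorem 5.1.4). *If $F$ is $L$-Lipschitz and $x$ is uniform on the unit sphere of $\mathbb R^d$, then $\Pr[|F(x)-\mathbb EF|\ge t]\le2e^{-cdt^2/L^2}$ for $t\ge0$.*

## C. Additional discussion of the assumptions

In all examples $N=2$, and limits are in probability.

**The constants in Theorem 1 must depend on $A$.** Use strategy S with $\beta=1$, the identity activation, the logistic loss and $\mathcal C\equiv1$. Then $K(x,y)=\rho\|W_1\|^2+\langle W_0x,W_0y\rangle$. Fix an integer $A$ and let $\ell\to\infty$. Conditioned on either event below, both outputs tend to zero, so $\zeta_1\zeta_2\to\frac14$.

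- Let $\ell=Ad$ and $\eta=5$, and take antipodal unit inputs. The first coordinate of $W_0x$ lies in $[5,6]$ with probability at least $e^{-19\ell^2/A^2}$. On this event $K\le-25$.
- Let $d=A\ell$, $s=A^{-1/4}$ and $\eta=s^2/9$, and take random data. Note that $\ell d\eta^2=\ell^2/81$. With probability at least $e^{-3\kappa^2s^2\ell^2}$, we have $\rho\le-\frac12$ and the first entry of $W_1$ lies in $[s,2s]$. Since $|W_0x|,|W_0y|\to0$, on this event $K\le-s^2/2+o(1)$.

In each case (1) fails with conditional probability tending to one. If $c_1,c_2$ were independent of $A$, then (3) and (4) respectively would bound the failure probability by $5e^{-c\ell^2}$, with $c$ independent of $A$. Large $A$ gives a contradiction.

**Theorems 1 and 4 fail for the sigmoid.** Use $\beta=1$, the square loss, and $\mathcal C(x)=(1+\langle x,e_1\rangle)/2$ on the unit ball.

Under strategy S with $d=\ell\to\infty$ and inputs $\pm e_1$, the quantities $|z_0|$, $z_1$ and $\|W_1\|$ tend to zero. Hence $\zeta_1\zeta_2\to-\frac14$ and $K/\ell\to\frac1{64}$, which contradicts (3).

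For Theorem 4, take all weights zero. The gradient inner product is then exactly $\ell\langle x,e_1\rangle\langle y,e_1\rangle/256$. With $\ell=d^2\to\infty$, it lies below any fixed $-\eta$ with probability tending to $\frac12$.

**Theorem 4 fails for ReLU.** Use the square loss, $\mathcal C\equiv1$, and

$$W_0=I_d,\qquad W_1=\begin{pmatrix}e_1^\top\\e_2^\top\end{pmatrix},\qquad W_2=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad W_3=\frac1{\sqrt2}\begin{pmatrix}1&1\end{pmatrix}.$$

Each matrix has norm one. With probability $\frac1{64}$, the coordinates of two random inputs satisfy $(x)_1>(x)_2>0$ and $(y)_2>(y)_1>0$. On this event $b_1(x)=-b_1(y)=(1,-1)^\top/(2\sqrt2)$, so $\langle b_1(x),b_1(y)\rangle=-\frac14$.

As $d\to\infty$, the law of large numbers gives $\langle h_0(x),h_0(y)\rangle\to1/(2\pi)$. The other terms of (2) tend to zero, and $\zeta_1\zeta_2\to1$. On this event the gradient inner product thus tends to $-1/(8\pi)$. So (1) fails at $\eta=1/30$ with probability at least $\frac1{64}-o(1)$, although the asserted failure probability tends to zero.
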